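# Implicit Regularization of Non-Gaussian Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot et al. (2020) proved that the average predictor of a Gaussian Random Feature (RF) model with $P$ features is within $O(1/P)$ of Kernel Ridge Regression (KRR) with an effective ridge. We remove the Gaussian assumption. For any square-integrable feature law and any dataset, we compare the average RF predictor with KRR for an *effective kernel*, in which each feature is discounted according to its leverage. The error in RKHS norm is $O(\sqrt{\kappa/P})$, where $\kappa$ is a kurtosis, and this rate is optimal. It improves to $O(1/P)$ under a third-order moment condition, which holds for concentrated features and their mixtures. The results cover Fourier features on every bounded dataset, in every dimension. We also characterize when the effective kernel reduces to an effective ridge. This recovers the Gaussian theorem and shows that its formula is off by a constant for Fourier features.

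## 1 Introduction

An RF model replaces a kernel $K$ by an average of $P$ random rank-one kernels (Rahimi & Recht, 2008). This average is unbiased, but the ridge predictor built from it is not. For Gaussian process features, $N$ data points and a ridge $\lambda>0$, Theorem 4.1 of Jacot et al. (2020) describes the bias:

$$\big|\mathbb E[\hat f^{(RF)}_\lambda(x)]-\hat f^{(K)}_{\tilde\lambda}(x)\big|\le \frac{c\sqrt{K(x,x)}\,\|y\|_{K^{-1}}}{P}.\tag{1}$$

Here $\tilde\lambda>\lambda$ is the effective ridge, and $c$ depends on $\lambda$, $\gamma=P/N$ and $T=\frac1N\operatorname{Tr}K(X,X)$.

The features used in practice are not Gaussian, and Jacot et al. expected (1) to extend to other laws. Later extensions of the effective ridge assume that quadratic forms of the feature vector concentrate. That assumption already fails for Fourier features on orthonormal data. This paper determines what replaces (1) without it.

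### 1.1 Contributions

- We bound the distance from the average RF predictor to an effective kernel predictor, for every feature law (Theorem 4.1). No independence of coordinates, concentration, centering or bound on $\|K(X,X)\|$ is required.
- The general rate $\sqrt{\kappa/P}$ is attained (Theorem 4.2). In particular, the rate $1/P$ in (1) can fail even when the effective ridge gives the correct limit.
- For Lipschitz and Fourier features on data of bounded operator norm, the rate is $1/P$. For Fourier features on any bounded dataset, the error is at most $P^{-1/2+o(1)}$ (Corollary 4.3).
- At bounded kurtosis, the effective ridge is asymptotically correct if and only if one scalar leverage concentrates (Theorem 5.1). We recover (1) as a special case (Corollary 5.2).

### 1.2 Related works

**Concentrated features.** Louart et al. (2018) approximate the expected resolvent for Lipschitz activations and data of bounded operator norm, with error $O(P^{-1/2+\epsilon})$. Chouard (2022) obtains $O(P^{-1/2})$ in Frobenius norm for Lipschitz-concentrated vectors of bounded covariance, and extends the effective ridge to them. Cheng & Montanari (2024), Misiakiewicz & Saeed (2024) and Defilippis et al. (2024) give dimension-free risk formulas. Fan et al. (2026) and Ma & Misiakiewicz (2026) prove anisotropic local laws. All these works rely on concentration of quadratic forms and lead to scalar fixed point equations.

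**Reweighted kernels.** The closest work is Niu et al. (2025, Theorem 3.1), where our equation (4) appears for row sampling. In our notation, they require $P\gtrsim\sup|\psi|^2$ times a logarithm. This forces all weights to be near $1$ and excludes the regime where $P$ is comparable to the effective dimension. We cover that regime, as well as unbounded features and test points. Liao et al. (2020) find two distinct weights for paired sine and cosine features on data of bounded operator norm. Kim (2026) computes the first-order bias for general features at fixed $N$.

**Spectral distributions.** Yaskov (2016) gives necessary and sufficient conditions for the Marchenko–Pastur law in terms of quadratic forms. Boedihardjo (2015) obtains compound free Poisson limits from bounded fourth moments of marginals. These results concern eigenvalue distributions, whereas a predictor requires control in every direction.

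### 1.3 Outline

Section 2 fixes the setup, and Section 3 introduces the effective kernel. Section 4 states the main theorem, its optimality and its applications. Section 5 returns to the effective ridge, and Section 6 concludes. Complete proofs are in the Supplementary Material.

## 2 Setup

Let $f$ be a random function with $\mathbb Ef(x)^2<\infty$ for every $x$. Let $K(x,x')=\mathbb E[f(x)f(x')]$, with RKHS $\mathcal H$. Fix inputs $X=[x_1,\dots,x_N]$, labels $y\in\mathbb R^N$, a ridge $\lambda>0$ and $P\ge4$. Write $\phi=(f(x_i))_{i\le N}$ and $K_X=K(X,X)$.

**Definition 2.1 (RF and kernel predictors).** For i.i.d. copies $(f_j,\phi_j)$ of $(f,\phi)$,

$$\hat f^{(RF)}_\lambda(x)=\frac1P\sum_{j=1}^Pf_j(x)\,\phi_j^T\Big(\frac1P\sum_{k=1}^P\phi_k\phi_k^T+\lambda\Big)^{-1}y,\qquad \hat f^{(K)}_\lambda(x)=K(x,X)(K_X+\lambda)^{-1}y.$$

The effective dimension is $\mathcal N(\mu)=\operatorname{Tr}K_X(K_X+\mu)^{-1}$. The effective ridge $\tilde\lambda$ is the positive solution of $\tilde\lambda=\lambda+\tilde\lambda\,\mathcal N(\tilde\lambda)/P$.

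### 2.1 Additional Notation

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms. The letter $C$ denotes absolute constants. Set

$$\psi=(K_X+\lambda)^{-1/2}\phi,\qquad \|y\|_\lambda=|(K_X+\lambda)^{-1/2}y|\le\|y\|_{K^{-1}},\qquad \tau=\frac{T}{\gamma\lambda}=\frac{\mathbb E|\phi|^2}{P\lambda}.$$

The rates depend on the kurtosis and its truncation,

$$\kappa=1\vee\sup_{|u|=1}\mathbb E(u^T\psi)^4,\qquad \kappa_P=1\vee\sup_{|u|=1}\mathbb E\big[(u^T\psi)^2\min\{(u^T\psi)^2,P\}\big]\le\min\{\kappa,P\}.$$

The faster rate also involves the least $\beta\in[0,\infty]$ such that, for all matrices with $\|M\|\le1$ and all 3-tensors $\Theta$,

$$\mathbb E\,\frac{\langle\Theta,\,M\psi\otimes\psi\otimes\psi\rangle^2}{P+|M\psi|^2}\le\beta\|\Theta\|_F^2.\tag{2}$$

The prefactors depend on either of two measures of how small the ridge is.

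- $b$ is the least number $\ge1$ with $\mathbb E[\psi\psi^T\mathbf 1\{|\phi|^2>(b-1)P\lambda\}]\preceq\frac12I$. It is always finite. If $|f|\le B$, then $b\le1+B^2/(\gamma\lambda)$.
- $r$ is the least number $\ge1$ with $\mathcal N(r\lambda)\le c_0P/\kappa$ and $\|K_X\|\le r\lambda e^{c_0P/\kappa}$, where $c_0=2^{-11}$. We set $r=\infty$ if $\kappa=\infty$.

Both $\mathcal N(r\lambda)$ and $\|K_X\|/(r\lambda)$ are at most $P\tau/r$. Hence

$$r\le1+\kappa\tau/c_0.\tag{3}$$

## 3 First Observations

In ridge regression, the contribution of a feature is damped by its leverage relative to the other features. Making this damping self-consistent gives the following equation.

**Proposition 3.1.** *There is an almost surely unique weight $w=w(\phi)\in(0,1]$ such that*

$$w=\Big(1+\frac1P\,\phi^T\big(\mathbb E[w\phi\phi^T]+\lambda\big)^{-1}\phi\Big)^{-1}.\tag{4}$$

**Definition 3.2 (Effective kernel).** Let $K^{\rm eff}(x,x')=\mathbb E[w\,f(x)f(x')]$. We denote by $\hat f^{\rm eff}$ the KRR predictor with kernel $K^{\rm eff}$ and ridge $\lambda$.

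The kernel $K-K^{\rm eff}$ is positive semi-definite, so passing to $K^{\rm eff}$ is a regularization. If $\phi^T(K_X+\tilde\lambda)^{-1}\phi$ is constant, then $w=\lambda/\tilde\lambda$ solves (4), and $\hat f^{\rm eff}=\hat f^{(K)}_{\tilde\lambda}$.

To bound $\kappa$ and $\beta$, it is enough that quadratic forms concentrate conditionally on some latent variable.

**Proposition 3.3.** *Let $V_1\ge1$. Suppose that for some random variable $\zeta$, almost surely,*

$$\mathbb E[\phi\phi^T\mid\zeta]\preceq V_1K_X,\qquad \operatorname{Var}(\psi^TM\psi\mid\zeta)\le V_2\|M\|_F^2\quad\text{for all }M.$$

*Then $\kappa\le V_1+V_2$ and $\beta\le2V_2+2V_1^3r$.*

Centered Gaussian features satisfy this with $V_1=1$, $V_2=2$ and no conditioning.

## 4 Average Predictor

Let

$$\mathcal E=\sup_{y\ne0}\frac{\|\mathbb E[\hat f^{(RF)}_\lambda]-\hat f^{\rm eff}\|_{\mathcal H}}{\|y\|_\lambda}.$$

By the reproducing property, every test point $x$ satisfies

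$$\big|\mathbb E[\hat f^{(RF)}_\lambda(x)]-\hat f^{\rm eff}(x)\big|\le\mathcal E\sqrt{K(x,x)}\,\|y\|_\lambda.\tag{5}$$

**Theorem 4.1.** *For every feature law, dataset, $\lambda>0$ and $P\ge4$,*

$$\text{(i)}\quad\mathcal E\le C\min\{b^3,r\}^5\sqrt{\frac{\kappa_P}{P}},\qquad\qquad\text{(ii)}\quad\mathcal E\le Cr^7\,\frac{\kappa+\beta}{P}.$$

*Proof (sketch; see A.1–A.4).* We hold one feature fixed and use the randomness of the other $P-1$. Its leverage then concentrates around a value that depends on that feature. As a result, the expected resolvent nearly solves the matrix form of (4), which is stable by concavity. This gives (i). For (ii), we write the leading error as an exact covariance and bound it through third-moment tensors. ∎

Three consequences illustrate the scope.

- If $\kappa$ is bounded, (3) gives $\mathcal E=O(P^{-1/2})$, with a constant depending only on $\kappa$ and $\tau$. Under Proposition 3.3 with $V_1,V_2$ bounded, the rate is $1/P$.
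- Fourth moments are not needed. Suppose $\tau$ and $\sup_{|u|=1}\mathbb E|u^T\psi|^q$ are bounded for some $q\in(2,4]$. Then $b=O(1)$ by the Hölder and Markov inequalities, and $\kappa_P=O(P^{2-q/2})$. So $\mathcal E=O(P^{-(q-2)/4})$.
- The ridge may tend to zero. If $\kappa$ is bounded and $K_X$ has eigenvalues of order $Ni^{-a}$ with $a>1$, then $r=O(1)$ for $\lambda\gtrsim NP^{-a}$.

### 4.1 Optimality

**Theorem 4.2.** *For every sufficiently large $\lambda$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $k\ge1$ be integers, $N=1+\binom n2$ and $P=kN$. There are a feature law with $K_X=I$, $b\le2$ and $\kappa\le81k$, and an index $i$, such that for $y=\mathbf e_i$,*

$$\big|\mathbb E[\hat f^{(RF)}_\lambda(x_i)]-\hat f^{\rm eff}(x_i)\big|\ge c\sqrt{k/P}\ge\tfrac c9\sqrt{\kappa_P/P}.$$

*For $k=1$, the features take the values $\pm1$ and $\hat f^{\rm eff}=\hat f^{(K)}_{\tilde\lambda}$.*

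The order $1/P$ in (ii) is also attained. For the constant feature $\phi=\mathbf e_1$, the RF predictor is exactly $\hat f^{(K)}_\lambda$, while $w=1-\frac1{(1+\lambda)P}+O(P^{-2})$.

### 4.2 Fourier and Neural Features

Let $\omega\sim N(0,I_d)$, and let $\vartheta$ be independent and uniform on $[0,2\pi)$. *Neural features* are $f(x)=\sigma(\omega^Tx)$. *Fourier features* are $f(x)=\sqrt2\cos(\omega^Tx+\vartheta)$, and their kernel is $e^{-|x-x'|^2/2}$.

**Corollary 4.3.** *Assume $|x_i|\le D$ for all $i$. The following bounds hold with $c$ depending only on $\lambda,\gamma,D$ and $\sigma$.*

| | Features | Further condition | Bound on $\mathcal E$ |
|---|---|---|---|
| (a) | Fourier, or $\sigma$ Lipschitz | $\lVert X\rVert\le D$ | $c/P$ |
| (b) | $\sigma$ polynomial | none | $c/\sqrt P$ |
| (c) | Fourier | none | $cP^{-1/2+c/\log\log P}$ |
| (d) | $\sigma$ Lipschitz | $\sigma$ bounded, or $\lVert X\rVert^2\le P/\log P$ | $c\min\{(1+\lVert X\rVert)/\sqrt P,\ 1/\sqrt{\log P}\}$ |

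### 4.3 Risk of the Average Predictor

Let $L(g)=\mathbb E_{\mathcal D}(g(x)-f^*(x))^2$ for any test distribution $\mathcal D$ and target $f^*$. Put $\delta_E=\mathcal E\|y\|_\lambda\sqrt{\mathbb E_{\mathcal D}K(x,x)}$. Then (5) and the triangle inequality in $L^2(\mathcal D)$ give

$$\big|L(\mathbb E[\hat f^{(RF)}_\lambda])-L(\hat f^{\rm eff})\big|\le\delta_E\Big(2\sqrt{L(\hat f^{\rm eff})}+\delta_E\Big).$$

## 5 Effective Ridge

Define the normalized leverage $\ell$, which has mean $1$, and its dispersion $J$:

$$\ell=\frac\lambda{\tilde\lambda}+\frac1P\phi^T(K_X+\tilde\lambda)^{-1}\phi,\qquad J=\mathbb E\frac{(\ell-1)^2}{\ell}=\mathbb E\frac1\ell-1.$$

Let $\Delta=\sup_{y\neq0}\|\hat f^{\rm eff}-\hat f^{(K)}_{\tilde\lambda}\|_{\mathcal H}/\|y\|_\lambda$.

**Theorem 5.1.** *If $\kappa<\infty$, then*

$$\frac{J}{(1+\tau)(\tau+1/\gamma)}\le\Delta\le Cr^3(\kappa J)^{1/4}.$$

Suppose $P\to\infty$ with $\kappa$, $\tau$ and $1/\gamma$ bounded. By Theorems 4.1 and 5.1, the average RF predictor approaches $\hat f^{(K)}_{\tilde\lambda}$ in $\mathcal H$, uniformly over $\|y\|_\lambda\le1$, if and only if $J\to0$. Since $\ell\ge1/(1+\tau)$, this is equivalent to $\ell\to1$ in probability.

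**Corollary 5.2.** *For centered Gaussian features,*

$$\|\mathbb E[\hat f^{(RF)}_\lambda]-\hat f^{(K)}_{\tilde\lambda}\|_{\mathcal H}\le Cr^8\|y\|_\lambda/P.$$

By (3), this implies (1) with $c=C(1+\tau)^8$. For other features, the change of kernel can be essential.

**Proposition 5.3.** *Fix $\lambda$ and $\gamma$, and let $N\to\infty$.*

1. *For Fourier features with $x_i=\mathbf e_i\in\mathbb R^N$ and $y=\mathbf e_1-\mathbf e_2$, the difference $\mathbb E[\hat f^{(RF)}_\lambda(x_1)]-\hat f^{(K)}_{\tilde\lambda}(x_1)$ stays bounded away from $0$.*
2. *For even $N$, there are features with $K_X=I$ for which $\inf_{\mu\ge0}\sup_{|y|=1}\|\mathbb E[\hat f^{(RF)}_\lambda]-\hat f^{(K)}_\mu\|_{\mathcal H}$ stays bounded away from $0$.*

*In both cases $\mathcal E=O(1/P)$.*

## 6 Conclusion

Sampling finitely many features regularizes by reweighting the feature law. The effective ridge is the special case of nearly constant weights. Kurtosis controls the accuracy of this description at the optimal rate, and a third-order condition restores the Gaussian rate $1/P$.

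The results concern the average predictor at a positive ridge. They do not cover $\lambda=0$. We do not claim that the powers of $b$ and $r$, or the rates in Corollary 4.3, are optimal.

# Supplementary Material

## A Proofs

We use the following standard inequalities (Boucheron et al., 2013; O'Donnell, 2014).

- **Efron–Stein.** If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$-th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.
- **Symmetrization and contraction.** For i.i.d. vectors $\chi_j$ and an $L_0$-Lipschitz function $F$, we have $\mathbb E\sup_{|u|\le1}\sum_{j\le n}(\mathbb EF(u^T\chi)-F(u^T\chi_j))\le2L_0\sqrt{n\mathbb E|\chi|^2}$.
- **Bousquet.** Let $Z$ be a separable supremum of sums of $n$ i.i.d. centered terms, each at most $1$ and of variance at most $s$. Then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-t^2/(2ns+4\mathbb EZ+2t/3))$.
- **Hypercontractivity.** A polynomial $g$ of degree $k$ in independent Gaussians or uniform signs satisfies $\|g\|_4\le3^{k/2}\|g\|_2$.
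- **Gaussian inequalities.** For $g=g(\omega)$, we have $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ and $\operatorname{Ent}(g^2)\le2\mathbb E|\nabla g|^2$. If $g$ is $L_0$-Lipschitz, then $\mathbb P(g>\mathbb Eg+t)\le e^{-t^2/(2L_0^2)}$.

Let $\Sigma=\mathbb E\psi\psi^T$ and $\Lambda=\lambda(K_X+\lambda)^{-1}$, so that $\Sigma+\Lambda=I$. In particular, $\|u^T\psi\|_2\le|u|$ and $|\mathbb E[g\psi]|\le\|g\|_2$. Normalize $y$ so that $v=(K_X+\lambda)^{-1/2}y$ is a unit vector. For $Q\succeq0$ put

$$s_Q=\frac{\psi^TQ\psi}{P},\qquad w_Q=\frac1{1+s_Q},\qquad h_Q=w_Q\,\psi^TQv,\qquad \Phi(Q)=\big(\Lambda+\mathbb E[w_Q\psi\psi^T]\big)^{-1}.$$

The resolvent with $n$ features is $R_n=(\Lambda+\frac1P\sum_{j\le n}\psi_j\psi_j^T)^{-1}$. It decreases in $n$ and is at most $\Lambda^{-1}$.

Let $\mathcal G$ be the closed span of the variables $f(x)$ in $L^2$. For $h\in L^2$, the function $x\mapsto\mathbb E[f(x)h]$ belongs to $\mathcal H$. Its norm is that of the projection of $h$ on $\mathcal G$, hence at most $\|h\|_2$.

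### A.1 The fixed point equation

The argument follows the theory of monotone concave maps (Krasnosel'skii, 1964).

**Lemma A.1.** *The map $\Phi$ has a unique fixed point $Q_*\succeq0$. If $Q\succeq0$, $\max\{\|Q\|,\|Q_*\|\}\le\rho$ and $\|\Phi(Q)^{-1}Q-I\|\le\eta$, then $\|h_Q-h_{Q_*}\|_2\le4\rho^2\eta$.*

*Proof.* The map $\Phi$ is continuous and order preserving, with $I=\Phi(0)\preceq\Phi(Q)\preceq\Lambda^{-1}$. Its iterates from $0$ therefore increase to a fixed point $Q_*\succeq I$.

Completing squares gives

$$u^T\Phi(Q)u=\min_{g\in L^2}\Big\{\big|\Lambda^{-1/2}(u-\mathbb E[g\psi])\big|^2+\mathbb E[g^2(1+s_Q)]\Big\},$$

with minimizer $g=w_Q\psi^T\Phi(Q)u$. The objective is affine in $Q$, so $\Phi$ is concave. Consequently,

$$\Phi(tQ_*)\succeq tQ_*+(1-t)I\quad(0\le t\le1),\qquad \Phi(tQ_*)\preceq tQ_*-(t-1)I\quad(t\ge1).$$

Suppose $\|Q-\Phi(Q)\|\le\eta'$, and let $t$ be minimal with $Q\preceq tQ_*$. If $t>1$, then $Q\preceq tQ_*-(t-1-\eta')I$, so minimality forces $t\le1+\eta'$. The same argument applies to the maximal $t$ with $Q\succeq tQ_*$. Thus

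$$(1-\eta')Q_*\preceq Q\preceq(1+\eta')Q_*.$$

Taking $\eta'=0$ proves uniqueness. In general, we get $\|Q-Q_*\|\le\rho\eta'$ and $|w_Q-w_{Q_*}|\le\eta's_{Q_*}w_{Q_*}\le\eta'$. Hence $\|h_Q-h_{Q_*}\|_2\le2\rho\eta'$.

Write $Q=\Phi(Q)(I+E)$ with $\|E\|\le\eta$. If $\eta\le\frac12$, then $\|\Phi(Q)\|\le2\rho$, and we may take $\eta'=2\rho\eta$. If $\eta>\frac12$, the trivial bound $2\rho$ suffices. ∎

The solutions of (4) are exactly the weights $w_Q$ with $\Phi(Q)=Q$. This proves Proposition 3.1. It also shows that $\hat f^{\rm eff}(x)=\mathbb E[f(x)h_{Q_*}]$.

### A.2 Bounds on the resolvent

The first lemma is a leave-two-out version of the exchangeability argument of Mourtada & Rosasco (2022).

**Lemma A.2.** *We have $\|Q_*\|\le2b$. For $n\ge P-2$ and $|u|=1$, we have $(\mathbb E|R_nu|^4)^{1/4}\le12b^3$.*

*Proof.* Call a feature *small* if $\psi^T\Lambda^{-1}\psi/P=|\phi|^2/(P\lambda)\le b-1$. Let $\Sigma_b=\mathbb E[\psi\psi^T\mathbf 1_{\rm small}]$, so that $\Lambda+\Sigma_b\succeq\frac12I$. Small features have $w_{Q_*}\ge1/b$. Therefore $Q_*^{-1}\succeq I/(2b)$.

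Take $n+2$ features and set

$$z_j=\psi_j/\sqrt P,\quad R=R_{n+2},\quad a_j=z_j^TRu,\quad H_{jk}=z_j^TRz_k,\quad Y=u^TRu.$$

Then $\sum_ja_j^2\le Y$. Also $0\preceq H\preceq I$, so $\sum_kH_{jk}^2\le1$.

Fix two small features $j\ne k$. Let $Z=[z_j,z_k]$, let $R'$ be the resolvent without them, and let $\Gamma=Z^TR'Z$. The identity $R'=R+R'ZZ^TR$ gives

$$Z^TR'u=(I+\Gamma)Z^TRu,\qquad (I+\Gamma)^{-1}=I-Z^TRZ.$$

The entries of $I+\Gamma$ are at most $b$ in absolute value. The second identity gives $|\Gamma_{12}|=|H_{jk}|\det(I+\Gamma)\le b^2|H_{jk}|$. The first then yields

$$|z_j^TR'u|\,|z_k^TR'u|\le2b^2|a_ja_k|+b^3|H_{jk}|(a_j^2+a_k^2).$$

The $\ell^2$ norm of the right side over ordered pairs is at most $4b^3Y$. Square, sum over small pairs and take expectations. By exchangeability,

$$\frac{(n+2)(n+1)}{P^2}\,\mathbb E(u^TR_n\Sigma_bR_nu)^2\le16b^6\,\mathbb EY^2\le16b^6\,\mathbb E(u^TR_nu)^2.$$

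The prefactor is at least $3/4$. Put $m=(\mathbb E|R_nu|^4)^{1/4}<\infty$. Since $I\preceq2(\Lambda+\Sigma_b)$ and $R_n\Lambda R_n\preceq R_n$,

$$m^2\le2(1+5b^3)\|u^TR_nu\|_2\le12b^3m.\qquad∎$$

The second lemma uses truncation to bound a smallest eigenvalue, in the spirit of Koltchinskii & Mendelson (2015).

**Lemma A.3.** *We have $\|Q_*\|\le4r$. For $n\ge P-2$, we have $(\mathbb E\|R_n\|^4)^{1/4}\le6r$.*

*Proof.* Assume $r<\infty$. Let $\mu=r\lambda$ and $\chi=(K_X+\mu)^{-1/2}\phi$. Then $\mathbb E|\chi|^2\le c_0P/\kappa$, and $\mathbb E(u^T\chi)^4\le\kappa$ for $|u|\le1$.

Let $Q_1=4r(K_X+\lambda)(K_X+\mu)^{-1}\preceq4rI$. On the event $|\chi|^2\le P/4$ we have $w_{Q_1}\ge1/(2r)$. The Markov and Cauchy–Schwarz inequalities give $\mathbb E[\chi\chi^T\mathbf 1\{|\chi|^2>P/4\}]\preceq\frac12I$. Hence

$$\lambda+\mathbb E[w_{Q_1}\phi\phi^T]\succeq(K_X+\mu)/(4r),$$

which says that $\Phi(Q_1)\preceq Q_1$. The iterates from $0$ thus stay below $Q_1$, and so does $Q_*$.

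For the second claim it suffices to treat $n=P-2\ge P/2$. Let $F(t)=\min\{t^2,\kappa\}$. It is $2\sqrt\kappa$-Lipschitz and satisfies $t^2-F(t)\le t^4/(4\kappa)$. Set

$$Z=\sup_{|u|\le1}\sum_{j\le n}\big(\mathbb EF(u^T\chi)-F(u^T\chi_j)\big).$$

Contraction gives $\mathbb EZ\le4\sqrt{c_0Pn}\le n/8$. The summands are at most $1$ and have variance at most $\kappa$. By Bousquet's inequality,

$$\mathbb P(Z>n/4)\le e^{-n/(192\kappa)}\le e^{-4c_0P/\kappa}.$$

If $Z\le n/4$, then $\frac1n\sum_j\chi_j\chi_j^T\succeq\mathbb E\chi\chi^T-\frac12I$. It follows that

$$\frac1P\sum_{j\le n}\phi_j\phi_j^T+\lambda\succeq\frac1{2r}\Big(\frac1n\sum_{j\le n}\phi_j\phi_j^T+\mu\Big)\succeq\frac{K_X+\mu}{4r},$$

so $\|R_n\|\le4r$. On the complement, use $\|R_n\|\le1+\|K_X\|/\lambda\le2re^{c_0P/\kappa}$. ∎

### A.3 Proof of Theorem 4.1(i)

Let $\rho=\min\{12b^3,6r\}$. Let $R=R_{P-1}$ be independent of $f$, and let $\bar R=\mathbb ER$. Convexity of the matrix inverse and Section A.2 give $I\preceq\bar R\preceq\rho I$. We write $\mathbb E_R$ for expectation with $\psi$ held fixed, and define

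$$\varepsilon_v=\mathbb E_Rh_R-h_{\bar R},\qquad\varepsilon=\sup_{|v|=1}\|\varepsilon_v\|_2.$$

**Reduction to $\varepsilon$.** The Sherman–Morrison formula gives $\psi_P^TR_P=w_R(\psi_P)\psi_P^TR$. By exchangeability,

$$\mathbb E[\hat f^{(RF)}_\lambda(x)]=\mathbb E[f(x)(h_{\bar R}+\varepsilon_v)].$$

Taking expectations in $v=R_P^{-1}R_Pv$ likewise gives $v=\Lambda\,\mathbb E[R_P]v+\mathbb E[\psi(h_{\bar R}+\varepsilon_v)]$. So the residual $E=\Phi(\bar R)^{-1}\bar R-I$ satisfies

$$Ev=\Lambda(\bar R-\mathbb ER_P)v-\mathbb E[\psi\,\varepsilon_v].\tag{6}$$

The matrix $\bar R-\mathbb ER_P=\frac1P\mathbb E[w_RR\psi\psi^TR]$ has norm at most $\rho^2/P$. Lemma A.1 now yields

$$\mathcal E\le\varepsilon+4\rho^2(\varepsilon+\rho^2/P).\tag{7}$$

**Variance of the resolvent.** Let $\nu^2=\sup_{|u|=1}\operatorname{Var}(u^TRu)$. Fix a unit vector $u$, and put $t=|R_{P-2}u|$ and $g=\psi_{P-1}^TR_{P-2}u/t$. Then

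$$0\le u^T(R_{P-2}-R)u\le\min\{t^2g^2/P,\ t\}\le(1\vee t)^2\min\{g^2,P\}/P.$$

Condition on $R_{P-2}$ and use the definition of $\kappa_P$. The Efron–Stein inequality gives

$$\nu^2\le2\rho^4\kappa_P/P.\tag{8}$$

**Fluctuations of the weight.** For fixed $\psi$, put $q=|\psi|^2/P$. Then $\operatorname{Var}_R(s_R)\le q^2\nu^2$ and $w_{\bar R}\le1/(1+q)$. Also

$$w_R-w_{\bar R}=-(s_R-s_{\bar R})w_Rw_{\bar R}=-(s_R-s_{\bar R})w_{\bar R}^2+(s_R-s_{\bar R})^2w_Rw_{\bar R}^2.$$

Hence, uniformly in $\psi$,

$$\mathbb E_R(w_R-w_{\bar R})^2\le\nu^2,\qquad0\le\mathbb E_Rw_R-w_{\bar R}\le\nu^2.\tag{9}$$

Since $\varepsilon_v=\mathbb E_R[(w_R-w_{\bar R})\psi^TRv]$, the Cauchy–Schwarz inequality gives $\varepsilon\le\nu\rho$. With (7) and (8), this proves (i). ∎

### A.4 Proof of Theorem 4.1(ii) and Proposition 3.3

Assume $\kappa,\beta<\infty$. By (9),

$$\big\|\varepsilon_v-\operatorname{Cov}_R(\psi^TRv,\,w_R)\big\|_2\le\nu^2\rho.\tag{10}$$

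**An exact formula for the covariance.** Fix $j\le P-1$ and write $\xi=\psi_j$. Let $A$ be the resolvent built from $(\psi_i)_{i\le P-1,\,i\ne j}$. Let $B$ be built from the same $\psi_i$ for $i<j$, and from independent copies for $i>j$. Both have the law of $R_{P-2}$, and the pair $(A,B)$ is independent of $(\psi,\xi)$.

Adding the feature $\xi$ changes $\psi^TAv$ by $-\alpha_j$, and changes $w_B(\psi)$ by $\delta_j$. By Sherman–Morrison,

$$\alpha_j=\frac1P(\psi^TA\xi)\,w_A(\xi)\,\xi^TAv,\qquad\delta_j=\frac1{P^2}\,w_B(\psi)\,(\psi^TB\xi)^2\,m(\psi,\xi),$$

where

$$m(\psi,\xi)=\Big((1+s_B(\psi))(1+s_B(\xi))-(\psi^TB\xi/P)^2\Big)^{-1}.$$

Decompose $\psi^TRv$ and $w_R$ into martingale differences along $\psi_1,\dots,\psi_{P-1}$. The expected product of their $j$-th differences is $\mathbb E_{A,B}\operatorname{Cov}_\xi(-\alpha_j,\delta_j)$. Therefore

$$\operatorname{Cov}_R(\psi^TRv,w_R)=\sum_{j=1}^{P-1}\mathbb E_{A,B}\Big[\mathbb E_\xi\alpha_j\;\mathbb E_\xi\delta_j-\mathbb E_\xi[\alpha_j\delta_j]\Big].\tag{11}$$

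Now condition on $A$ and $B$. Expanding $m$ as a geometric series gives

$$m(\psi,\xi)=\sqrt{w_B(\psi)w_B(\xi)}\,\langle\pi(\psi),\pi(\xi)\rangle,\qquad\pi(\psi)=\sqrt{w_B}\,\bigoplus_{k\ge0}\big(\sqrt{w_B/P}\,B^{1/2}\psi\big)^{\otimes2k}.$$

Here $|\pi|^2=w_B/(1-s_B^2w_B^2)=1/(1+s_Bw_B)\le1$. In particular, $0<m\le1$.

**The first term of (11).** We have $\|\mathbb E_\xi\alpha_j\|_2\le\|A\|^2/P$ and

$$0\le\mathbb E_\xi\delta_j\le w_B|B\psi|^2/P^2\le\|B\|/P.$$

By Lemma A.3, these terms contribute at most $Cr^3/P$ in $L^2$ after summing over $j$.

**The second term of (11).** For $g\in L^2$, let

$$\mathcal T(g)=\mathbb E\big[g\sqrt{w_B}\;B^{1/2}\psi\otimes\psi\otimes\psi\big].$$

The integral converges because $w_B|B^{1/2}\psi|^2\le P$ and $\kappa<\infty$. Put $B_+=1\vee\|B\|$. Duality and (2), with $M=(B/B_+)^{1/2}$, give

$$\|\mathcal T(g)\|_F^2\le B_+P\beta\|g\|_2^2.$$

Take a test function $g(\psi)$ with $\|g\|_2\le1$. Set $g_1=gw_B$ and $g_2=h_A$, so that $\|g_1\|_2\le1$ and $\|g_2\|_2\le\|A\|$. With $\pi_l$ denoting the coordinates of $\pi$,

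$$\mathbb E_{\psi,\xi}[g\,\alpha_j\delta_j]=P^{-3}\sum_l\big\langle\mathcal T(g_1\pi_l),\,(I\otimes B\otimes A)\,\mathcal T(g_2\pi_l)\big\rangle.$$

Since $\sum_l\pi_l^2\le1$, Cauchy–Schwarz bounds the absolute value by $\beta B_+^2\|A\|^2/P^2$. By Lemma A.3, these terms contribute at most $Cr^4\beta/P$ in total.

Combining this with (8) and (10) gives $\varepsilon\le Cr^5(\kappa+\beta)/P$. Then (7) proves (ii). ∎

*Proof of Proposition 3.3.* Let $\Sigma_\zeta=\mathbb E[\psi\psi^T\mid\zeta]\preceq V_1\Sigma$. For a unit vector $u$,

$$\mathbb E(u^T\psi)^4\le V_2+\mathbb E(u^T\Sigma_\zeta u)^2\le V_2+V_1.$$

Let $\Theta_k$ be the slices of $\Theta$ along its first index, and let $t_k=\operatorname{Tr}(\Theta_k\Sigma_\zeta)$. Then

$$\frac{\langle\Theta,M\psi\otimes\psi\otimes\psi\rangle^2}{P+|M\psi|^2}\le2\sum_k(\psi^T\Theta_k\psi-t_k)^2+\frac2P(t^TM\psi)^2.$$

Given $\zeta$, the right side has mean at most $(2V_2+2V_1\|\Sigma_\zeta\|_F^2/P)\|\Theta\|_F^2$. Finally,

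$$\|\Sigma_\zeta\|_F^2\le V_1^2\mathcal N(\lambda)\le V_1^2\,r\,\mathcal N(r\lambda)\le V_1^2rP.\qquad∎$$

### A.5 Proof of Theorem 4.2

Let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs, and let $\chi=(1,(\varsigma_i\varsigma_j)_{i<j})\in\mathbb R^N$. Independently, set $\phi=\sqrt k\,\chi$ with probability $1/k$, and $\phi=0$ otherwise.

Then $K_X=I$ and $|\phi|^2\le P$, and hypercontractivity gives $\kappa\le81k$. Take $\lambda\ge1$. Then $b\le2$, $r\le C$, and $Q_*$ and all resolvents have norm at most $2$. For $k=1$ the norm $|\phi|$ is constant, so $\hat f^{\rm eff}=\hat f^{(K)}_{\tilde\lambda}$.

Let $v$ be the unit vector of the constant coordinate. Equations (6), (8), (10), (11) and the bound on the first term of (11) give

$$v^TEv=\sum_{j<P}\mathbb E[(v^T\psi)\alpha_j\delta_j]+O(1/N).$$

Let $\chi'$ be an independent copy of $\chi$. The $j$-th summand equals

$$\frac{k^2}{(1+\lambda)^4P^3}\;\mathbb E\big[(\chi^TA\chi')(\chi^TB\chi')^2(\chi'^TAv)\,W\big].\tag{12}$$

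Here $W=w_A(\xi)w_B(\psi)m(\psi,\xi)$ is evaluated at the corresponding nonzero features. All the quantities $s_A,s_B$ are at most $1/\lambda$, so $(1+1/\lambda)^{-4}\le W\le1$.

We next replace $A$ and $B$ by $I$. With the sum running over the $P-2$ features in $A$,

$$A-I=\frac{A}{1+\lambda}\Big(I-\frac1P\sum_i\phi_i\phi_i^T\Big).$$

Since $|\phi|^2\le P$, a second moment computation gives $\mathbb E|(A-I)u|^2\le8/\lambda^2$ for unit $u$. Thus $\mathbb E\|A-I\|_F^2\le8N/\lambda^2$, and the same holds for $B$.

For fixed $M$ and $u$, hypercontractivity gives $\|\chi^TM\chi'\|_4\le9\|M\|_F$ and $\|u^T\chi'\|_4\le3|u|$. Replace $W$ by $1$, and then replace the four matrices by $I$ one at a time. Hölder's inequality, applied conditionally on $A$ and $B$, shows that the expectation in (12) is within $CN^{3/2}/\lambda$ of

$$\mathbb E(\chi^T\chi')^3=\sum_{p,q,s}(\mathbb E\chi_p\chi_q\chi_s)^2\ge n(n-1)(n-2)\ge N^{3/2}.$$

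The first inequality counts ordered triples of pairs that form a triangle. The second holds for large $n$.

Fix $\lambda$ large enough that the expectation in (12) is at least $N^{3/2}/2$. Summing over $j$ gives $\|E\|\ge c(\lambda)N^{-1/2}$ for large $n$, uniformly in $k$.

To pass to the predictor, write

$$E=\Phi(\bar R)^{-1}(\bar R-Q_*)+\mathbb E[(w_{\bar R}-w_{Q_*})\psi\psi^T]\,Q_*.$$

Since $|\psi|^2\le P$, this gives $\|E\|\le3\|\bar R-Q_*\|$. Also $\|\bar R-\mathbb ER_P\|\le4/P$. Hence $\|Q_*-\mathbb ER_P\|\ge c'(\lambda)N^{-1/2}$.

Flipping one sign $\varsigma_i$ preserves the feature law and acts by a diagonal sign matrix. These flips separate all coordinates. So $\mathbb ER_P$ is diagonal, and so is $Q_*$ by uniqueness. On the training set, the two predictors differ by $\frac\lambda{1+\lambda}(Q_*-\mathbb ER_P)y$. Choose $y=\mathbf e_i$ at the diagonal entry of largest absolute value. ∎

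### A.6 Proof of Corollary 4.3

In all cases $\tau\le c$. For Fourier features, Cauchy–Schwarz gives

$$(u^T\phi)^2\le2(u^T\cos X^T\omega)^2+2(u^T\sin X^T\omega)^2.$$

Hence $\mathbb E[\phi\phi^T\mid\vartheta]\preceq2K_X$. Below, $g=u^T\psi$ with $|u|=1$.

**(a)** Given $\vartheta$, the map $\omega\mapsto\psi$ is $L_0$-Lipschitz with $L_0\le c\|X\|$. For symmetric $M$, the Poincaré inequality gives

$$\operatorname{Var}(\psi^TM\psi\mid\vartheta)\le4L_0^2\,\mathbb E[|M\psi|^2\mid\vartheta]\le8L_0^2\|M\|_F^2.$$

General $M$ reduces to its symmetric part. Apply Proposition 3.3, (3) and Theorem 4.1(ii).

**(b)** Hypercontractivity gives $\kappa\le9^{\deg\sigma}$. Apply (3) and Theorem 4.1(i).

**(c)** The features are bounded, so $b\le c$. Condition on $\vartheta$. Then $\|g\|_2\le\sqrt2$, and $g=\sum_ia_if(x_i)$ with $\sum_i|a_i|\le\sqrt{N/\lambda}$.

The degree-$k$ Hermite component of $e^{\mathrm i\omega^Tx}$ has norm $e^{-|x|^2/2}|x|^k/\sqrt{k!}$. Apply hypercontractivity to the part of $g$ of degree at most $m$, and separately to each higher component:

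$$\|g\|_4\le3^{m/2}\sqrt2+\sqrt{2N/\lambda}\sum_{k>m}\frac{(\sqrt3D)^k}{\sqrt{k!}}.$$

For $m=\lceil2\log P/\log\log P\rceil$, the sum is at most $P^{-1+o(1)}$. Hence $\kappa\le c\,9^m$, and Theorem 4.1(i) applies.

**(d)** Let $m=\mathbb Eg^4>0$. We use an entropy bound of Falik & Samorodnitsky (2007). Jensen's inequality under the density $g^4/m$ gives

$$\operatorname{Ent}(g^4)\ge m\log\frac{m}{(\mathbb Eg^2)^2}\ge m\log m.$$

The logarithmic Sobolev inequality, applied to $g^2$, gives $\operatorname{Ent}(g^4)\le8L_0^2$. Thus $\kappa\log\kappa\le c\|X\|^2$. Since $\|X\|^2\le ND^2$,

$$\kappa\le c\min\{1+\|X\|^2,\ P/\log P\}.$$

It remains to show $b\le c$, which is immediate for bounded $\sigma$. If instead $\|X\|^2\le P/\log P$, Gaussian concentration gives

$$\mathbb P\big(|\phi|>\sqrt{NT}+t\sqrt P\big)\le P^{-t^2/c}.$$

This is at most $1/(4\kappa)$ for a large constant $t$. By Cauchy–Schwarz, the event contributes at most $1/2$ to $\mathbb Eg^2$. So $b\le c$, and Theorem 4.1(i) applies. ∎

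### A.7 Proofs for the effective ridge

*Proof of Theorem 5.1.* Let $w_0=\lambda/\tilde\lambda$ and $Q_0=(\Lambda+w_0\Sigma)^{-1}$. Then

$$w_{Q_0}=w_0/\ell,\qquad\hat f^{(K)}_{\tilde\lambda}(x)=\mathbb E[f(x)\,w_0\psi^TQ_0v],\qquad w_0=1-\mathcal N(\tilde\lambda)/P.$$

The equation for $\tilde\lambda$ gives $1/w_0\le1+\tau$. If $\tilde\lambda\ge r\lambda$, then $w_0\ge1-c_0$. So in all cases $\|Q_0\|\le1/w_0\le2r$.

For the upper bound, let

$$\theta=\sup\big\{|\mathbb E[(w_{Q_0}-w_0)\,g\,u^T\psi]|:\ |u|\le1,\ g\in\mathcal G,\ \|g\|_2\le1\big\}.$$

The function $x\mapsto\mathbb E[f(x)h_{Q_0}]$ is within $2r\theta$ of $\hat f^{(K)}_{\tilde\lambda}$ in $\mathcal H$. The residual

$$\Phi(Q_0)^{-1}Q_0-I=\mathbb E[(w_{Q_0}-w_0)\psi\psi^T]\,Q_0$$

also has norm at most $2r\theta$. Lemmas A.1 and A.3 give

$$\Delta\le Cr^3\theta.\tag{13}$$

Since $\ell\ge w_0$, we have $|w_{Q_0}-w_0|\le1$ and $\|w_{Q_0}-w_0\|_2^2\le J$. Hence

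$$\theta^2\le\sup_{|u|\le1}\mathbb E\big[|w_{Q_0}-w_0|(u^T\psi)^2\big]\le\sqrt{\kappa J}.$$

For the lower bound, define the smoothing matrices

$$S_*=K^{\rm eff}_X(K^{\rm eff}_X+\lambda)^{-1},\qquad S_0=K_X(K_X+\tilde\lambda)^{-1}.$$

Every $F\in\mathcal H$ satisfies $\|F(X)\|_\lambda\le\|F\|_{\mathcal H}$. Taking $y$ to be an eigenvector of the symmetric matrix $S_*-S_0$ shows that $\|S_*-S_0\|\le\Delta$.

By (4), $\mathbb Ew=1-\operatorname{Tr}S_*/P$, while $w_0=1-\operatorname{Tr}S_0/P$. Moreover, $s_{Q_0}-s_{Q_*}=\phi^T(S_*-S_0)\phi/(P\lambda)$. Therefore

$$w_0J=\mathbb E[w_{Q_0}-w]+(\mathbb Ew-w_0)\le(\tau+1/\gamma)\,\|S_*-S_0\|.\tag{14}$$

Together with $1/w_0\le1+\tau$, this proves the lower bound. ∎

*Proof of Corollary 5.2.* Proposition 3.3 and Theorem 4.1(ii) give $\mathcal E\le Cr^8/P$. By (13), it suffices to show $\theta\le C/P$. Write

$$w_{Q_0}-w_0=-w_0(\ell-1)+\frac{w_0}\ell(\ell-1)^2.$$

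Let $g,g'\in\mathcal G$ have norm at most $1$. Wick's formula gives

$$|\mathbb E[gg'(\ell-1)]|=\frac2P\big|\mathbb E[g\phi]^T(K_X+\tilde\lambda)^{-1}\mathbb E[g'\phi]\big|\le\frac2P.$$

Also $\operatorname{Var}\ell\le2\mathcal N(\tilde\lambda)/P^2\le2/P$. Hölder's inequality and hypercontractivity then give $\mathbb E[|gg'|(\ell-1)^2]\le C/P$. Since $w_0/\ell\le1$, the claim follows. ∎

*Proof of Proposition 5.3.* **1.** Corollary 4.3(a) gives $\mathcal E=O(1/P)$. With $a=e^{-1}$, we have $K_X=(1-a)I+a\mathbf 1\mathbf 1^T$. Given $\vartheta$, the coordinates of $\phi$ are bounded and i.i.d., with variance

$$1+a^2\cos2\vartheta-2a\cos^2\vartheta=(1-a)(1-a\cos2\vartheta).$$

The direction $\mathbf 1$ contributes $O(1/P)$ to $\ell$. By the law of large numbers, there are deterministic $c_N$ such that

$$\ell=c_N-\frac{a(1-a)\cos2\vartheta}{\gamma(1-a+\tilde\lambda)}+o_{\mathbb P}(1).$$

Since $\tilde\lambda\le\lambda+1/\gamma$, it follows that $\liminf J>0$. By (14), $\liminf\|S_*-S_0\|>0$.

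By permutation symmetry, $S_*-S_0$ has one eigenvalue on $\mathbf 1$ and one on $\mathbf 1^\perp$. The first is $O(1/N)$, because $S_*-S_0=\Lambda^{1/2}(Q_0-Q_*)\Lambda^{1/2}$ with $Q_0$ and $Q_*$ bounded. So the second stays away from $0$. For $y=\mathbf e_1-\mathbf e_2$, it equals $\hat f^{\rm eff}(x_1)-\hat f^{(K)}_{\tilde\lambda}(x_1)$. The claim follows from (5).

**2.** Split the coordinates into two equal blocks, and let $p_1=1/3$ and $p_2=2/3$. With probability $p_i$, let $\phi$ have independent symmetric entries $\pm p_i^{-1/2}$ on block $i$ and vanish on the other block. Then $K_X=I$. Conditioning on the block, Proposition 3.3 applies with $V_1=3$ and $V_2=18$. So $\mathcal E=O(1/P)$.

Equation (4) is solved by $K_X^{\rm eff}=\operatorname{diag}(w_1I,w_2I)$, where

$$\frac1{w_i}=1+\frac1{2\gamma p_i(w_i+\lambda)}.$$

The numbers $w_1\ne w_2$ do not depend on $N$. Thus $S_*$ has two eigenvalues a fixed distance apart. Every KRR smoothing matrix for $K$ is a multiple of $I$, which proves the claim. ∎
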